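# DEVIATION VERSUS RISK BEYOND SUBLINEARITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

The correspondence of Rockafellar, Uryasev and Zabarankin between deviation measures and expectation-bounded risk measures is extended to risk measures that need not be positively homogeneous, subadditive or cash-additive. They are required instead to be *admissible*. This means that they value constants correctly, favor diversification among positions of equal mean, and rise left-continuously, toward a limit depending only on the mean, as the uncertain part of a position is scaled up.

Let $\varepsilon$ be the supremum of the margins by which a change of leverage and cash can reverse the ranking of two positions of equal mean. The uniform distance from an admissible risk measure to the mean-deviation measures is shown to lie between $\varepsilon/2$ and $\varepsilon$. The upper bound is attained on atomless $\mathcal L^2$, and the lower bound is exact for every convex, cash-additive, admissible measure. For a monotone measure, the upper bound holds with a monotone approximation built on a coherent deviation measure.

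The case $\varepsilon=0$ gives an exact correspondence. On atomless spaces it also gives axioms for monotonic mean-deviation measures whose weighting function need not be strictly increasing, which answers a question of Han, Wang and Wu.

**Keywords:** *deviation measures, risk measures, mean-deviation analysis, coherency, leverage, stability.*

## 1 Introduction

Mean-variance analysis owes much of its appeal to a division of labor. One number describes the expected return, another describes the uncertainty, and the investor's attitude enters only in trading one against the other. Rockafellar, Uryasev and Zabarankin [12] found the same division inside risk measures of the kind introduced by Artzner, Delbaen, Eber and Heath [1]. By Theorem 1 of [12], the formula $\mathcal R(X)=\mathcal D(X)-EX$ pairs deviation measures one-to-one with sublinear, cash-additive, expectation-bounded risk measures. Moreover $\mathcal R$ is monotone exactly when $\mathcal D(X)\le EX-\inf X$.

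Sublinearity excludes thresholds, caps and other size effects, and two ways around it have been developed. The risk quadrangle of Rockafellar and Uryasev [11], recently broadened in [5], uses closed convex functionals on both sides of the formula. The deviation then loses its positive homogeneity, on which results such as the one-fund theorem in [13] depend.

The other way keeps $\mathcal D$ sublinear and lets risk be a nonlinear function $V(EX,\mathcal D(X))$. Such models were axiomatized by Quiggin and Chambers [10] and by Grechuk, Molyboha and Zabarankin [6]. The work closest to ours is that of Han, Wang and Wu [7]. For finite, law-invariant $\mathcal D$ on an atomless space, they showed that the monotone, cash-additive models have the form $g(\mathcal D(X))-EX$ with $g$ Lipschitz. They axiomatized those with $g$ strictly increasing and left the general case open [7, Section 4.1].

These axiomatizations assume that rankings among positions of equal mean are exactly invariant under scaling. We make no such assumption. For the admissible risk measures of Definition 3, we measure how badly a ranking can be *reversed*, and prove that this one number determines, within a factor of two, how well the measure can be approximated through a single deviation measure. The constants are sharp and do not depend on the probability space. When there are no reversals the representation is exact, without strict monotonicity, finiteness, law invariance or norm continuity. We know of no earlier quantitative form of the correspondence.

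Several ingredients are borrowed. The stability question is in the spirit of Hyers and Ulam [8]. Forbidding strict reversals while allowing ties is a device from the theory of weak separability [2]. Deviation measures were obtained as gauges by Moresco, Righi and Horta [9]. Our monotonicity criterion extends criteria in [6] and [7], and its proof uses the test positions of [7]. The chain of comparisons in Example 3 is adapted from the closed-path method for approximating a function of two variables by a sum of functions of one [4].

Section 2 establishes the correspondence and Section 3 determines its constants. Section 4 answers the question in [7], and Section 5 draws consequences for optimization.

## 2 Deviation, Risk and Leverage

Let $(\Omega,\mathcal F,P)$ be a probability space having an event with probability in $(0,1)$. Fix $p\in[1,\infty]$ and write $\mathcal L=\mathcal L^p$; the setting of [12] is $p=2$. Let $\mathcal L_0=\{Y\in\mathcal L\mid EY=0\}$. Outcomes are gains, $C$ denotes a constant, $\inf X$ is the essential infimum, and $0\cdot\infty=0$.

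**Definition 1** (deviation measures [12]). *A deviation measure is a functional $\mathcal D:\mathcal L\to[0,\infty]$ such that*

(D1) $\mathcal D(X+C)=\mathcal D(X)$,

(D2) $\mathcal D(\lambda X)=\lambda\mathcal D(X)$ *for* $\lambda\ge0$,

(D3) $\mathcal D(X+X')\le\mathcal D(X)+\mathcal D(X')$,

(D4) $\mathcal D(X)>0$ *for nonconstant* $X$.

*It is coherent if also*

(D5) $\mathcal D(X)\le EX-\inf X$.

Put
$$\mathcal S_0=\{Z\in\mathcal L_0\mid Z\ge-1\},\qquad \kappa(\mathcal D)=\sup_{Z\in\mathcal S_0}\mathcal D(Z)\in(0,\infty].$$
By D1 and D2, condition D5 is the same as $\kappa(\mathcal D)\le1$.

We keep the labels of [12] for risk measures. Thus R1 is cash-additivity, $\mathcal R(X+C)=\mathcal R(X)-C$, while R2 is positive homogeneity and R3 is subadditivity. R4 requires $\mathcal R(X)>-EX$ for nonconstant $X$, with equality for constants. We call $\mathcal R$ *monotone* if $X\ge X'$ implies $\mathcal R(X)\le\mathcal R(X')$.

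**Definition 2** (mean-deviation measures). *A trade-off function is a function $V:\mathbb R\times[0,\infty]\to(-\infty,\infty]$ with $V(m,0)=-m$, such that $V(m,\cdot)$ is nondecreasing on $[0,\infty]$ and left-continuous on $(0,\infty]$. A mean-deviation measure is a functional*
$$\mathcal M(X)=V(EX,\mathcal D(X))$$
*formed from a trade-off function and a deviation measure.*

**Definition 3** (admissible risk measures). *A functional $\mathcal R:\mathcal L\to(-\infty,\infty]$ is admissible if*

(E1) $\mathcal R(C)=-C$, *and for $m\in\mathbb R$ and $Y\in\mathcal L_0$ the function $\lambda\mapsto\mathcal R(m+\lambda Y)$ is nondecreasing on $[0,\infty)$ and left-continuous on $(0,\infty)$,*

(E2) *its limit $s(m)$ as $\lambda\to\infty$ is the same for all nonzero $Y\in\mathcal L_0$,*

(E3) $\mathcal R((1-\theta)X+\theta X')\le\max\{\mathcal R(X),\mathcal R(X')\}$ *when $EX=EX'$ and $0\le\theta\le1$.*

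*It is flat if $\mathcal R(X)=s(EX)$ for all nonconstant $X$.*

E1 entails $\mathcal R(X)\ge-EX$, and E2 takes over the role of the strict inequality in R4. Every functional satisfying R1–R4 is admissible, with $s\equiv\infty$. So is every lower semicontinuous convex functional satisfying R1 and R4, which covers the regular risk measures of [11].

**Definition 4** (reversal margin). *The reversal margin $\varepsilon(\mathcal R)$ is the least $\varepsilon\in[0,\infty]$ with the following property. Any two positions of equal mean can be labeled $X$ and $X'$ so that*
$$\mathcal R(\lambda X+C)\le\mathcal R(\lambda X'+C)+\varepsilon\quad\text{for all }\lambda>0\text{ and all }C.$$

A least value exists because each pair has only two labelings. Having $\varepsilon(\mathcal R)>\eta\ge0$ means that one position beats another of equal mean by more than $\eta$, yet loses to it by more than $\eta$ after a common change of leverage and cash.

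Write $\|\mathcal R-\mathcal M\|$ for the least $\delta\in[0,\infty]$ such that $\mathcal R\le\mathcal M+\delta$ and $\mathcal M\le\mathcal R+\delta$. Let $\delta(\mathcal R)$ be its infimum over all mean-deviation measures $\mathcal M$.

**Theorem 1** (deviation versus risk).

(a) *Every admissible risk measure satisfies*
$$\tfrac12\,\varepsilon(\mathcal R)\le\delta(\mathcal R)\le\varepsilon(\mathcal R).$$
*If $\varepsilon(\mathcal R)<\infty$, there is a mean-deviation measure $\mathcal M(X)=V(EX,\mathcal D(X))$ with $\|\mathcal R-\mathcal M\|\le\varepsilon(\mathcal R)$ and with all of the following properties.*

- *If $\mathcal R$ satisfies R1, then $V$ has the form $g(d)-m$.*
- *If $\mathcal R$ is law-invariant, then so is $\mathcal D$.*
- *If $\mathcal R$ is monotone, then $\mathcal M$ is monotone, $\mathcal D$ is coherent, and $V(m,d)\le d-m$.*

(b) *The mean-deviation measures are exactly the admissible risk measures with $\varepsilon(\mathcal R)=0$. For one that is not flat, the pair $(V,\mathcal D)$ is unique up to replacement by $(V(m,d/a),\,a\mathcal D)$ with $0<a<\infty$.*

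(c) *A mean-deviation measure is monotone if and only if, with $\kappa=\kappa(\mathcal D)$,*
$$V(m+t,\,d+\kappa t)\le V(m,d)\quad\text{for all }m\in\mathbb R,\ 0\le d<\infty,\ t>0.\tag{1}$$
*When $V(m,d)=g(d)-m$ with $g\not\equiv0$, this says that $\kappa<\infty$ and $g$ is $\kappa^{-1}$-Lipschitz on $[0,\infty)$.*

**Proof.** *Monotonicity criterion.* Assume (1), which extends to $d=\infty$ by left-continuity. Let $X'\ge X$ with $t=E[X'-X]>0$. Then $(X'-X)/t-1\in\mathcal S_0$, so $\mathcal D(X')\le\mathcal D(X)+\kappa t$. Hence $\mathcal M(X')\le\mathcal M(X)$.

Conversely, let $\mathcal M$ be monotone. Take a nonzero $Z\in\mathcal S_0$ and put $k=\mathcal D(Z)$. If $\kappa<\infty$, compare $X=m+(d/k)Z$ with $X+t(1+Z)\ge X$. This gives $V(m+t,d+kt)\le V(m,d)$, and the supremum over $Z$ yields (1) by left-continuity. If $\kappa=\infty$, the same comparison with $X=m$ gives $V(m+t,\infty)\le V(m,0)\le V(m,d)$.

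For $V(m,d)=g(d)-m$, condition (1) reads $g(d+\kappa t)\le g(d)+t$. If $\kappa=\infty$ this forces $g\equiv0$. Part (c) follows.

*Lower bound.* Let $\|\mathcal R-\mathcal M\|=\delta$. Label two positions of equal mean so that $\mathcal D(X)\le\mathcal D(X')$. Then
$$\mathcal R(\lambda X+C)\le\mathcal M(\lambda X+C)+\delta\le\mathcal M(\lambda X'+C)+\delta\le\mathcal R(\lambda X'+C)+2\delta.\tag{2}$$
Thus $\varepsilon(\mathcal R)\le2\delta(\mathcal R)$.

*Construction of $\mathcal D$.* Suppose $\varepsilon=\varepsilon(\mathcal R)<\infty$. For $Y\in\mathcal L_0$ define the profile $\varphi_Y(m,\lambda)=\mathcal R(m+\lambda Y)$, extended to $\lambda=\infty$ by its limit. By Definition 4, any two profiles satisfy
$$\varphi_Y\le\varphi_{Y'}+\varepsilon\quad\text{or}\quad\varphi_{Y'}\le\varphi_Y+\varepsilon.\tag{3}$$

Take a set $\mathcal S\subset\mathcal L_0$ with a nonzero element, and put
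$$V=\sup_{Z\in\mathcal S}\varphi_Z.\tag{4}$$
By E1 and E2, this is a trade-off function with $V(m,\infty)=s(m)$. For each $Y\in\mathcal L_0$,
$$\varphi_Y\le V+\varepsilon\quad\text{or}\quad V\le\varphi_Y+\varepsilon.\tag{5}$$
Indeed, the first alternative holds if $\varphi_Y\le\varphi_Z+\varepsilon$ for some $Z\in\mathcal S$. Otherwise (3) gives the second.

Assume for the moment that
$$V(m_0,d_0)+\varepsilon<s(m_0)\quad\text{for some }m_0\in\mathbb R\text{ and }0<d_0<\infty.\tag{6}$$
Define, with $\inf\emptyset=\infty$,
$$\mathcal K=\{Y\in\mathcal L_0\mid\varphi_Y\le V+\varepsilon\},\qquad \mathcal D(X)=\inf\{r>0\mid (X-EX)/r\in\mathcal K\}.\tag{7}$$
The set $\mathcal K$ contains $0$ and $\mathcal S$. It is star-shaped about $0$ by E1 and convex by E3. Hence $\mathcal D$ satisfies D1–D3, and $\mathcal D\le1$ on $\mathcal S$.

If $Y\in\mathcal L_0$ has $\mathcal D(Y)=0$, all its positive multiples lie in $\mathcal K$. Then $\mathcal R(m_0+\lambda Y)\le V(m_0,d_0)+\varepsilon$ for all $\lambda>0$, so $Y=0$ by (6) and E2. Thus D4 holds.

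Now let $Y\in\mathcal L_0$ be nonzero, and put $d=\mathcal D(Y)$. For $0<r<d$ we have $Y/r\notin\mathcal K$, so (5) gives
$$V(m,r)\le\varphi_{Y/r}(m,r)+\varepsilon=\mathcal R(m+Y)+\varepsilon.$$
Letting $r\uparrow d$, we get $V(m,d)\le\mathcal R(m+Y)+\varepsilon$.

If $d<\infty$, then $Y/r\in\mathcal K$ for $r>d$, so $\mathcal R(m+(d/r)Y)\le V(m,d)+\varepsilon$. Letting $r\downarrow d$ and using E1, we get $\mathcal R(m+Y)\le V(m,d)+\varepsilon$. If $d=\infty$, then $\mathcal R(m+Y)\le s(m)=V(m,d)$. Since $\mathcal R$ and $\mathcal M$ agree on constants, $\|\mathcal R-\mathcal M\|\le\varepsilon$.

*Choice of $\mathcal S$ when $\mathcal R$ is monotone.* Take $\mathcal S=\mathcal S_0$. For $Z\in\mathcal S_0$ and $t\ge0$ we have $(m+t)+(d+t)Z\ge m+dZ\ge m-d$. Therefore
$$V(m+t,d+t)\le V(m,d)\le d-m.$$
If $s(m_0)>-m_0+\varepsilon$ for some $m_0$, then (6) holds for small $d_0$. The construction gives $\kappa(\mathcal D)\le1$, and $\mathcal M$ is monotone by (c).

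Otherwise $-EX\le\mathcal R(X)\le-EX+\varepsilon$ for all $X$. In that case use $V(m,d)=-m$ and the coherent deviation measure $\mathcal D(X)=EX-\inf X$.

*Choice of $\mathcal S$ when $\mathcal R$ is not monotone.* If $\mathcal R(m_0+Z)+\varepsilon<s(m_0)$ for some $m_0$ and some nonzero $Z\in\mathcal L_0$, take $\mathcal S=\{Z\}$. Then (6) holds with $d_0=1$.

Otherwise $\mathcal R(X)\le s(EX)\le\mathcal R(X)+\varepsilon$ for all nonconstant $X$. In that case use $V(m,d)=s(m)$ for $d>0$, again with $\mathcal D(X)=EX-\inf X$.

In all four cases, R1 gives $V(m,d)=V(0,d)-m$, and law invariance passes from $\mathcal R$ to $\mathcal D$. This proves (a).

*Exact correspondence.* A mean-deviation measure satisfies E1 by D2 and the properties of $V$. It satisfies E2 by D4, with $s(m)=V(m,\infty)$, and E3 by the convexity of $\mathcal D$. Its reversal margin is zero by (2). The converse is (a) with $\varepsilon=0$.

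Let $(V,\mathcal D)$ and $(V',\mathcal D')$ represent the same nonflat $\mathcal R$. Then $V(m,\cdot)$ is nonconstant on $(0,\infty)$ for some $m$, and the same is true of $V'$. For nonzero $Y\in\mathcal L_0$, each of the conditions $\mathcal D(Y)<\infty$ and $\mathcal D'(Y)<\infty$ is therefore equivalent to some $\varphi_Y(m,\cdot)$ being nonconstant on $(0,\infty)$.

Such $Y$ exist because $\mathcal R$ is not flat. For each of them $V(m,d)=V'(m,a_Yd)$, where $a_Y=\mathcal D'(Y)/\mathcal D(Y)$. Two different values of $a_Y$ would give $V(m,rd)=V(m,d)$ identically for some $r>1$. Every $V(m,\cdot)$ would then be constant on $(0,\infty)$. So $a_Y$ does not depend on $Y$. □

For monotone $\mathcal R$ satisfying R1, with $\varepsilon=\varepsilon(\mathcal R)<s(0)$, formulas (4) and (7) become
$$g(d)=\sup\{\mathcal R(Y)\mid EY=0,\ Y\ge-d\},$$
$$\mathcal D(X)=\inf\{r>0\mid\mathcal R(\lambda[X-EX])\le g(\lambda r)+\varepsilon\ \text{ for all }\lambda>0\}.$$
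These take the place of the rule $\mathcal D(X)=\mathcal R(X-EX)$.

**Example 1** (the sublinear case). *Theorem 1 of [12] is the case $V(m,d)=d-m$ of Theorem 1.*

**Detail.** This $V$ turns every deviation measure into a functional satisfying R1–R4. Conversely, under R1–R4 the profiles are $\lambda\mathcal R(Y)-m$, so $\varepsilon(\mathcal R)=0$. Unless $\mathcal R$ is infinite on all nonconstant positions, some $Z\in\mathcal L_0$ has $\mathcal R(Z)=1$. With $\mathcal S=\{Z\}$, formulas (4) and (7) return $V(m,d)=d-m$ and $\mathcal D(X)=\mathcal R(X-EX)$. The exceptional $\mathcal R$ is paired with the $\mathcal D$ that is infinite on all nonconstant positions. Condition (1) reduces to $\kappa(\mathcal D)\le1$, which is D5. □

## 3 Sharp Constants

The gap between the two bounds in Theorem 1(a) closes unless risk grows very slowly with the size of a position.

**Definition 5** (steepness). *A functional $\mathcal R$ is steep if there is no finite $K$ such that $\mathcal R(m+2Y)\le\mathcal R(m+Y)+K$ for all $m\in\mathbb R$ and $Y\in\mathcal L_0$.*

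A finite admissible measure that is not steep thus grows at most logarithmically along each ray $m+\lambda Y$.

**Theorem 2** (exact distance). *Let $\mathcal R$ be admissible with $\varepsilon=\varepsilon(\mathcal R)<\infty$.*

(a) *If $\mathcal R$ is steep, then $\delta(\mathcal R)=\varepsilon/2$, and this distance is attained. All mean-deviation measures at finite distance from $\mathcal R$ have the same $\mathcal D$ up to a positive factor, and*
$$EX=EX',\quad\mathcal D(X)\le\mathcal D(X')\quad\Longrightarrow\quad\mathcal R(X)\le\mathcal R(X')+\varepsilon.\tag{8}$$

(b) *If $\mathcal R$ is convex and satisfies R1, then it is flat or steep. In either case $\delta(\mathcal R)=\varepsilon/2$, and this distance is attained by a convex mean-deviation measure satisfying R1. That measure can be taken monotone if $\mathcal R$ is monotone.*

**Proof.** Let $\mathcal R$ be steep, and let $(V,\mathcal D)$ be any pair at a finite distance $\delta$ from it. There are no $r>1$ and $K<\infty$ with
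$$V(m,rd)\le V(m,d)+K\quad\text{for all }m\in\mathbb R,\ 0<d<\infty.\tag{9}$$
Otherwise iteration would give such an inequality with $r=2$. It would hold trivially at $d=0$ and $d=\infty$, and it would pass to $\mathcal R$ with $2\delta$ added to the constant. Steepness also forces $\mathcal D(Y)<\infty$ for some nonzero $Y\in\mathcal L_0$, since otherwise $\mathcal M(m+2Y)=\mathcal M(m+Y)$ identically.

We claim that, for $Y,Y'\in\mathcal L_0$,
$$\mathcal D(Y)<\mathcal D(Y')\quad\Longrightarrow\quad\varphi_Y\le\varphi_{Y'}+\varepsilon.\tag{10}$$
This is clear for $Y=0$. If it failed for some $Y\ne0$, then (3) would give $\varphi_{Y'}\le\varphi_Y+\varepsilon$, and hence
$$V(m,\lambda\mathcal D(Y'))\le V(m,\lambda\mathcal D(Y))+\varepsilon+2\delta\quad\text{for all }m\text{ and }\lambda>0.$$
Since $0<\mathcal D(Y)<\mathcal D(Y')$, that would imply an inequality (9).

Let $W$ be the trade-off function (4) for $\mathcal S=\{Y\in\mathcal L_0\mid\mathcal D(Y)<1\}$. For all $Y'\in\mathcal L_0$,
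$$\mathcal R(m+Y')\le W(m,\mathcal D(Y'))\le\mathcal R(m+Y')+\varepsilon.\tag{11}$$
To see this, let $Y'\ne0$ and $d=\mathcal D(Y')$. For $Y\in\mathcal S$ and $0<r<d$, (10) gives $\mathcal R(m+rY)\le\mathcal R(m+Y')+\varepsilon$. Taking suprema yields the second inequality. If $d<\infty$, the first follows from E1, because $\theta Y'/d\in\mathcal S$ for $0<\theta<1$. If $d=\infty$, it follows from $W(m,\infty)=s(m)$.

Now (11) implies (8). It also shows that the trade-off function
$$V^*(m,d)=\max\{W(m,d)-\varepsilon/2,\ -m\},$$
paired with $\mathcal D$, is within $\varepsilon/2$ of $\mathcal R$. By Theorem 1(a), no smaller distance is possible.

For nonzero $Y,Y'\in\mathcal L_0$, we have $\mathcal D(Y')\le\mathcal D(Y)$ if and only if $\varphi_{Y'}\le\varphi_Y+K$ for some finite $K$. One direction is (2), and the other is the argument for (10). So any other $\mathcal D'$ occurring at finite distance orders these elements as $\mathcal D$ does. Choose $Z\in\mathcal L_0$ with $\mathcal D(Z)=1$. Then $\mathcal D'(Z)<\mathcal D'(2Z)$, so $\mathcal D'(Z)$ is finite. Comparing each $Y$ with the multiples of $Z$ gives $\mathcal D'=\mathcal D'(Z)\,\mathcal D$. This proves (a).

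In (b), a flat $\mathcal R$ is itself a mean-deviation measure, and there is nothing more to show. If $\mathcal R$ is not flat, some nonzero $Y\in\mathcal L_0$ has $0\le\mathcal R(Y)<s(0)$. The convex function $\lambda\mapsto\mathcal R(\lambda Y)$ vanishes at $0$ but not identically, so it eventually grows at least linearly. That rules out $\mathcal R(2^nY)\le\mathcal R(Y)+nK$ for all $n$. Hence $\mathcal R$ is steep.

Carry out the construction in (a), starting from the pair in Theorem 1(a). Then $V^*(m,d)=g(d)-m$. Here $g$ is convex, because $W(0,\cdot)$ is a supremum of convex functions, and $g(\infty)=\infty$. Thus $g(\mathcal D(X))-EX$ is convex.

If $\mathcal R$ is monotone, then $\kappa(\mathcal D)\le1$ and $V(0,d)\le d$, so $g(d)\le W(0,d)\le d+\varepsilon$. A nondecreasing convex function with this bound is 1-Lipschitz. Theorem 1(c) then gives monotonicity. □

Theorem 2(a) remains true if E3 holds only up to an additive constant $K$. In the proofs above, E3 served only to give D3 for the functional (7), and steepness can supply D3 instead. Let $Z$ be a convex combination of $Y,Y'\in\mathcal L_0$ with $\mathcal D(Y)<1$ and $\mathcal D(Y')<1$. Then $V(m,\lambda\mathcal D(Z))\le V(m,\lambda)+K+2\varepsilon$ for all $m$ and $\lambda$. As (9) is impossible, $\mathcal D(Z)\le1$. Together with D1 and D2, this yields D3.

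The next two examples are set in $\mathcal L^2$ over an atomless space. They use $\mathrm{CVaR}_\alpha(X)$, the negative of the mean of the lower $\alpha$-tail of $X$, and the coherent deviation measure $\mathrm{CVaR}^\Delta_\alpha(X)=\mathrm{CVaR}_\alpha(X-EX)$; see [12, Example 4]. For an event $A$,
$$\mathrm{CVaR}^\Delta_\alpha(-1_A)=\min\{P(A)/\alpha,\,1\}-P(A).\tag{12}$$

**Example 2** (two CVaR tests). *Let $0<\beta<\alpha<1$ and $c>0$. The measure*
$$\mathcal R(X)=\max\{\mathrm{CVaR}_\alpha(X),\ \mathrm{CVaR}_\beta(X)-c\},$$
*an adjusted expected shortfall in the sense of [3], has $\varepsilon(\mathcal R)=c$ and $\delta(\mathcal R)=c/2$.*

**Detail.** This measure is convex, admissible and not flat, and it satisfies R1. With $\mathcal D=\mathrm{CVaR}^\Delta_\beta$,
$$\max\{\mathcal D(X)-c,\,0\}\le\mathcal R(X)+EX\le\mathcal D(X).$$
So $\max\{\mathcal D(X)-c/2,\,0\}-EX$ is within $c/2$ of $\mathcal R$, and $\varepsilon(\mathcal R)\le c$.

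If $EY=0$ and $\mathcal D(Y)=1$, then $\mathcal R(\lambda Y)=\max\{a\lambda,\lambda-c\}$ with $a=\mathrm{CVaR}^\Delta_\alpha(Y)$. By (12), events of probability $\alpha$ and $\beta$ produce $a=1$ and $a<1$, respectively. For large $\lambda$ the two risks differ by $c$, so (8) gives $\varepsilon(\mathcal R)\ge c$. □

**Example 3** (attainment of the upper bound). *There is a finite, continuous, monotone, law-invariant, admissible $\mathcal R$ satisfying R1 for which $\delta(\mathcal R)=\varepsilon(\mathcal R)=1$.*

**Detail.** Let $\psi(u)=\min\{\max\{u,0\},2\}$. For $i=1,2,\dots$ put
$$f_i(t)=\max\{0,\ t-\psi(t-4i)\},\qquad \alpha_i=100^{-i},\qquad \mathcal D_i=\sqrt{\alpha_i}\,\mathrm{CVaR}^\Delta_{\alpha_i}.$$
Thus $f_i$ rises with slope 1 from $t=0$, except for a pause on $[4i,4i+2]$. With $f_i(-\infty)=0$, define
$$\mathcal R(X)=\sup_i f_i(\log\mathcal D_i(X))-EX.$$

Each function $d\mapsto f_i(\log d)$ is nondecreasing, unbounded and 1-Lipschitz, and $\kappa(\mathcal D_i)\le1$. By Theorem 1(c), $\mathcal R$ is a supremum of monotone mean-deviation measures. It is therefore monotone and admissible, with $s\equiv\infty$. The Cauchy–Schwarz inequality bounds each $\mathcal D_i$ by the standard deviation, so $\mathcal R$ is finite and Lipschitz continuous. Law invariance and R1 are evident.

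We first show that $\varepsilon(\mathcal R)\le1$. For $i\le j$, the difference $\psi(t+1-4i)-\psi(t-4j)$ lies in $[0,2]$. Hence
$$|f_i(t+1)-f_j(t)|\le1\quad\text{for all }t.$$
It follows that $f_i(\cdot+a)\le f_j(\cdot+b)+1$ when $a\le b+1$, and $f_j(\cdot+b)\le f_i(\cdot+a)+1$ when $a\ge b+1$. So any two translates $h,h'$ of functions $f_i$ satisfy $h\le h'+1$ or $h'\le h+1$.

This alternative passes to the suprema of two families of translates. Either each $h$ in the first family has an $h'$ in the second with $h\le h'+1$, or some $h$ has $h'\le h+1$ for every $h'$. For nonzero $Y\in\mathcal L_0$, the function $t\mapsto\mathcal R(e^tY)$ is such a supremum. Therefore $\varepsilon(\mathcal R)\le1$.

Next we find positions that isolate the individual $f_i$. Choose $A_i$ with $P(A_i)=\alpha_i$. By (12),
$$\mathcal D_i(-1_{A_i})\ge0.99\sqrt{\alpha_i},\qquad \mathcal D_j(-1_{A_i})\le0.1\sqrt{\alpha_i}\quad(j\ne i).$$
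Let $Y_i$ be the positive multiple of $\alpha_i-1_{A_i}$ with $\mathcal D_i(Y_i)=1$. Then $\mathcal D_j(Y_i)<e^{-2}$ for $j\ne i$. Since $f_j(t-2)\le\max\{0,t-2\}\le f_i(t)$, we obtain
$$\mathcal R(e^tY_i)=f_i(t)\quad\text{for all }t.$$

Suppose a pair $(V,\mathcal D)$ were at distance $\delta<1$ from $\mathcal R$. Each $b_i=\log\mathcal D(Y_i)$ is finite, by D4 and because $f_i$ is not within $\delta$ of a constant. As $V(0,\cdot)$ is nondecreasing,
$$f_i(t)+2\delta<f_j(u)\quad\Longrightarrow\quad t+b_i<u+b_j.$$
Fix $\eta\in(0,2-2\delta)$. We have $f_i(4i+2)=4i$ and $f_{i+1}(4i+2-\eta)=4i+2-\eta$. Hence $b_{i+1}>b_i+\eta$ for all $i$. On the other hand, $f_i(0)=0$ and $f_1(2)=2$ give $b_i<b_1+2$ for all $i$. These conclusions are incompatible.

Thus $\delta(\mathcal R)\ge1\ge\varepsilon(\mathcal R)$, and Theorem 1(a) gives equality throughout. □

## 4 Preferences and Weighting Functions

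Han, Wang and Wu [7, Theorem 2] characterized the preferences represented by a monotone, law-invariant $g(\mathcal D(X))-EX$ with $g$ strictly increasing. Two of their seven axioms fail for a threshold such as $g(d)=\max\{d-1,0\}$. Their A3 requires scaling to preserve weak preference between positions of equal mean, and hence to preserve ties. Their A4 requires $EX$ to be strictly preferred to every nonconstant $X$.

We weaken these two axioms and keep the other five, rewritten for gains. Let $\succeq$ be a total preorder on $\mathcal L$, with strict part $\succ$ and indifference $\simeq$. Write $\le_{\rm cx}$ for the convex order.

(A1) $X\ge X'$ implies $X\succeq X'$.

(A2) $X\succeq X'$ if and only if $X+C\succeq X'+C$.

(A3′) If $EX=EX'$ and $X\succ X'$, then $\lambda X\succeq\lambda X'$ for all $\lambda>0$.

(A4′) $X\le_{\rm cx}X'$ implies $X\succeq X'$, and $EX\succ X$ for at least one $X$.

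(A5) Every $X$ is indifferent to some constant.

(A6) If $EX=EX'$ and $X\simeq X'$, then $(1-\theta)X+\theta X'\succeq X$ for $0\le\theta\le1$.

(A7) The sets $\{X'\mid X'\succeq X\}$ and $\{X'\mid X\succeq X'\}$ are norm closed.

We use two known facts. First, a finite, convex, monotone functional on $\mathcal L^p$ is norm continuous [14, Proposition 3.1]. Second, for $g$ and $\mathcal D$ as in the next theorem, $g(\mathcal D(X))-EX$ is nondecreasing in the convex order [7, Theorem 1].

**Theorem 3** (axioms for general weighting functions). *Let the probability space be atomless. A total preorder on $\mathcal L^p$ satisfies A1, A2, A3′, A4′, A5, A6 and A7 if and only if it is represented, with lower values preferred, by*
$$\mathcal R(X)=g(\mathcal D(X))-EX.$$
*Here $\mathcal D$ is a finite, law-invariant deviation measure with $\kappa(\mathcal D)=1$, and $g:[0,\infty)\to[0,\infty)$ is nondecreasing, nonconstant and 1-Lipschitz with $g(0)=0$. The pair $(g,\mathcal D)$ is unique.*

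**Proof.** Given such a representation, A1 follows from Theorem 1(c). The same criterion shows that $\mathcal D(X)-EX$ is monotone, hence continuous, which gives A7. The second fact above and the nonconstancy of $g$ give A4′. Axioms A2, A3′, A5 and A6 follow from D1–D3.

Conversely, assume the axioms. If two distinct constants were indifferent, A1 and A2 would make all constants indifferent. By A5 all positions would then be indifferent, contrary to A4′. So there is a unique number $\mathcal R(X)$ with $X\simeq-\mathcal R(X)$. The functional $\mathcal R$ represents $\succeq$ and satisfies R1. It is monotone by A1 and continuous by A7. By A4′ it is nondecreasing in the convex order, and in particular law-invariant.

Property E1 holds because $\lambda Y\le_{\rm cx}\lambda'Y$ for $Y\in\mathcal L_0$ and $0\le\lambda\le\lambda'$.

For E2, take a nonzero $Y\in\mathcal L_0$ and a bounded $Y'\in\mathcal L_0$. The variable $Z=E[Y\mid 1_{\{Y>0\}}]$ takes two values $z_-<0<z_+$. For large $\lambda$, the values of $Y'$ lie in $[\lambda z_-,\lambda z_+]$. A convex function lies below its chord on that interval, so $Y'\le_{\rm cx}\lambda Z$. Jensen's inequality gives $\lambda Z\le_{\rm cx}\lambda Y$. Thus $\mathcal R(Y')\le\sup_{\lambda>0}\mathcal R(\lambda Y)$. By continuity this extends to all $Y'\in\mathcal L_0$, which proves E2.

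If E3 failed, $\mathcal R$ would be larger at some point of a segment of constant mean than at both ends. By continuity, it would take a common smaller value at two points on opposite sides of that point. This contradicts A6.

Finally, A2 and A3′ give $\varepsilon(\mathcal R)=0$. Theorem 1(a) now yields $\mathcal R(X)=g(\mathcal D(X))-EX$ with $\mathcal D$ law-invariant, and $g\not\equiv0$ by A4′. By Theorem 1(c) we can rescale so that $\kappa(\mathcal D)=1$ and $g$ is 1-Lipschitz. If some $Y\in\mathcal L_0$ had $\mathcal D(Y)=\infty$, then $\mathcal R(\lambda Y)=g(\infty)>0$ for all $\lambda>0$, contradicting continuity at $0$. So $\mathcal D$ is finite.

A representing functional with $\mathcal R(C)=-C$ is unique, and this one is not flat. Uniqueness of $(g,\mathcal D)$ follows from Theorem 1(b) and $\kappa(\mathcal D)=1$. □

For finite, convex, monotone measures it is enough to test a single leverage factor. This does not require an atomless space.

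**Proposition 1** (the doubling test). *Let $\mathcal R$ be admissible, finite, convex and monotone, and let it satisfy R1. Then $\mathcal R$ is a mean-deviation measure if and only if*
$$EX=EX',\quad\mathcal R(X)<\mathcal R(X')\quad\Longrightarrow\quad\mathcal R(2X)\le\mathcal R(2X').$$

**Proof.** Necessity is clear. For sufficiency, note that $\mathcal R$ is continuous. Let $Y,Y'\in\mathcal L_0$ have $\mathcal R(Y)<\mathcal R(Y')$, and choose $\theta>1$ with $\mathcal R(\theta Y)<\mathcal R(Y')$. Since $\mathcal R(2Y')\ge\mathcal R(Y')>0$, convexity and the hypothesis give
$$\mathcal R(2Y)\le\theta^{-1}\mathcal R(2\theta Y)\le\theta^{-1}\mathcal R(2Y')<\mathcal R(2Y').$$
So doubling preserves strict inequalities on $\mathcal L_0$.

For bounded $Y\in\mathcal L_0$, the ratio $\mathcal R(\lambda Y)/\lambda$ is nondecreasing in $\lambda$ and has a limit $H(Y)\le-\inf Y$. The functional $H$ is positively homogeneous. If $Y$ and $Y'$ above are bounded, repeated doubling of $\theta Y$ and $Y'$ gives $\theta H(Y)\le H(Y')$. As $H(Y')\ge\mathcal R(Y')>0$, we get $H(Y)<H(Y')$.

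A reversal between two bounded positions would give the opposite inequality as well, so none exists. By continuity and density, there are no reversals at all. Theorem 1(b) applies. □

## 5 Minimization of Risk through Deviation

When the mean is fixed, minimizing a sublinear risk measure is the same as minimizing its deviation measure [12, Theorem 4(a)]. One fund then serves at every level of leverage [13]. The reversal margin bounds how much of this is lost for other admissible measures.

**Proposition 2** (one fund for all leverage). *Let $\mathcal R$ be admissible with $\varepsilon=\varepsilon(\mathcal R)<\infty$, and let $\mathcal D$ be as in Theorem 1(a). Suppose $X^*$ minimizes $\mathcal D$ over a set $\mathcal X$ of positions with a common mean. Then*
$$\mathcal R(\lambda X^*+C)\le\inf_{X\in\mathcal X}\mathcal R(\lambda X+C)+2\varepsilon\quad\text{for all }\lambda>0\text{ and all }C.$$
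*If $\mathcal R$ is steep, $2\varepsilon$ can be replaced by $\varepsilon$.*

**Proof.** Apply (2) with $\delta\le\varepsilon$, or (8) in the steep case. □

The exact one-fund property has a converse. Its proof adapts the classical argument that linear expansion paths force homothetic preferences.

**Proposition 3** (converse of the one-fund property). *Suppose $\dim\mathcal L_0\ge2$. Let $\mathcal R$ be admissible, finite and continuous, and let it satisfy R1. Then $\mathcal R$ is a mean-deviation measure if and only if every line $\ell\subset\{X\mid EX=1\}$ contains a point that minimizes $\mathcal R(\xi X)$ over $X\in\ell$ for all $\xi>0$ simultaneously.*

**Proof.** Let $\mathcal R(X)=g(\mathcal D(X))-EX$. If $g\equiv0$, any point will do. Otherwise continuity makes $\mathcal D$ finite, as in Theorem 3. On finite-dimensional subspaces of $\mathcal L_0$ it is then continuous, with bounded level sets by D2 and D4. So it attains its minimum on $\ell$, and any minimizer has the required property.

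Conversely, fix a two-dimensional subspace $\Pi\subset\mathcal L_0$ and an inner product on it. For $0<c<s(0)$, the set $K_c=\{Z\in\Pi\mid\mathcal R(Z)\le c\}$ is a closed convex neighborhood of $0$ in $\Pi$. It contains no ray from $0$, by E2, so it is compact. Let $h_c$ be its support function.

For $u\ne0$, the hypothesis and R1 provide a point $Z_u$ that minimizes $\mathcal R(\xi Z)$ on the line $\{Z\in\Pi\mid\langle u,Z\rangle=1\}$ for every $\xi>0$. The multiple of that line by $h_c(u)$ meets $K_c$, so $h_c(u)Z_u\in K_c$. This point is therefore a subgradient of $h_c$ at $u$. Hence $\nabla\log h_c(u)=Z_u$ for almost every $u$.

The right side does not depend on $c$. So the locally Lipschitz function $\log h_c-\log h_{c'}$ is constant on $\Pi\setminus\{0\}$, and the sets $K_c$ are all dilates of one another.

A reversal between $Y,Y'\in\Pi$ would give levels $c,c'$ and scales $\lambda,\lambda'>0$ with
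$$\lambda Y\in K_c,\quad \lambda Y'\notin K_c,\quad \lambda'Y'\in K_{c'},\quad \lambda'Y\notin K_{c'}.$$
This is impossible because $K_c/\lambda$ and $K_{c'}/\lambda'$ are nested. Since $\Pi$ was arbitrary, $\varepsilon(\mathcal R)=0$, and Theorem 1(b) applies. □

## 6 Conclusions

Among admissible risk measures, the only obstruction to a description by the mean and one deviation measure is the reversal of rankings under changes of leverage and cash. The distance to the mean-deviation measures lies between half the reversal margin and the whole of it, and both extremes occur. For convex, cash-additive, admissible measures it is exactly half. When the margin is infinite, no uniform approximation exists.

Coherency carries over as well: a monotone admissible measure with finite margin is approximated within that margin through a coherent deviation measure. At margin zero, these results recover the theorem of Rockafellar, Uryasev and Zabarankin and, on atomless spaces, supply the axioms sought by Han, Wang and Wu.
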